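# Generic Failure of Backtracking in PDE-based Registration of $C^1$ Curves with Acute Tangents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Wøien and Grasmair registers two curves in the square root velocity framework by approximating a value function and then backtracking. The first step converges for all $C^1$ immersions, and convergence of the second was left open. We show that it fails in this class. Consider the open set of pairs of $C^1$ curves in $\mathbb R^d$, $d\ge2$, for which every tangent of one curve forms an acute angle with every tangent of the other. A Baire-generic pair in this set has a unique optimal registration. Nevertheless, for each of the four monotone semi-discretised schemes, the distance attained by the backtracked registration tends to $\pi/2$ along a subsequence of grids. Within the same set, backtracking converges for smooth pairs with a unique optimum, and a randomised variant is asymptotically optimal in expectation for every pair.

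## 1 Introduction

Many tasks in shape analysis need more than the distance between two curves. To deform one curve into another, or to average several curves, one must know which points correspond. In the *square root velocity* (SRV) framework [13], this correspondence maximises

$$J(\varphi)=\int_0^1 f(\varphi_1,\varphi_2)\sqrt{\varphi_1'\varphi_2'}\,dt,\qquad f(x,y)=\langle q_1(x),q_2(y)\rangle, \tag{1}$$

over monotone paths from $\mathbf 0=(0,0)$ to $\mathbf 1=(1,1)$. Here $q_1,q_2$ are the normalised SRV transforms of the curves, and the shape distance is $\arccos\max J$. For $C^1$ immersions the maximum is attained [1].

Wøien and Grasmair [14] solve this problem on a grid of step $h=1/N$. They first approximate the value function by one of four monotone schemes, called $\mathrm U_1,\mathrm U_\infty,\mathrm V_1,\mathrm V_\infty$, which extend those of [3, 4]. They then follow the maximising directions of the scheme backwards from $\mathbf 1$, obtaining a path $\varphi_h$. They prove convergence of the first step for all $C^1$ immersions. For the second they report numerical convergence and list the theory as future work.

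Related results suggest a positive answer. Trajectories reconstructed from approximate value functions are known to accumulate at optimal ones (see [2, §4.5.3]), though such arguments need a reconstruction step that is large compared with the error in the value function. Convergence of upwind feedback controls is proved in [8] under additional regularity. Closest to our question is the work of Soga [12]. For the Lax–Friedrichs scheme and $C^2$ Hamiltonians, he proves convergence of difference quotients and of random backward paths at points with a unique optimiser.

The main contribution of this paper is a negative answer. Let $d\ge 2$ and

$$\mathcal P=\{(c_1,c_2)\in C^1([0,1];\mathbb R^d)^2:\ \langle c_1'(x),c_2'(y)\rangle>0\text{ for all }x,y\}.$$

On this open set $f$ is positive, so the schemes do not degenerate. We show that, on a residual subset of $\mathcal P$, the maximiser of (1) is unique and yet

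$$\liminf_{N\to\infty}J(\varphi_h)=0$$

for all four schemes. No registration of such a pair can have a smaller value. Since $\mathcal P$ contains a neighbourhood of two equal straight segments, this occurs for curves at arbitrarily small shape distance.

The proof has three parts.

1. A weak shock of the value function can be folded repeatedly into a strong shock that consists mostly of almost horizontal and almost vertical pieces. This needs only a uniformly small change of $f$. The iteration is modelled on Nash's corrugations [11].
2. The required change of $f$ is not an inner product of two SRV transforms. We reproduce its effect by oscillations of the curves at widely separated frequencies.
3. A continuity argument aims the backtracking along the shock, and Baire's theorem combines infinitely many grids.

Section 2 fixes the setting. Section 3 proves convergence for smooth pairs in $\mathcal P$ with a unique optimum, adapting the idea of [12]. Sections 4 and 5 contain the two constructions, and Section 6 the main theorem. Section 7 gives a convergent randomised variant.

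## 2 Preliminaries

### 2.1 The Variational Problem

Put $q_i=c_i'/\sqrt{|c_i'|}$. Normalising by the lengths multiplies $f$ by a constant and changes neither the optimal nor the backtracked paths. We therefore normalise only when taking $\arccos$. Up to translations, the $C^1$ topology on curves is the uniform topology on $q=(q_1,q_2)$. *Smooth* means $C^\infty$, and smooth curves are tacitly extended slightly beyond $1$.

For $z=(x,y)$ we also use the coordinates $t=(x+y)/2$ and $s=(x-y)/2$. *Left* means smaller $s$. A vector $v\ge0$ has *length* $|v|_L=\sqrt{v_1v_2}$ and *direction* $\frac12\log(v_1/v_2)$. The linear forms

$$\ell_\theta=t\cosh\theta-s\sinh\theta$$

satisfy $\ell_\theta(v)=|v|_L\cosh(\theta-\theta')$ if $v$ has finite direction $\theta'$. For $0\ne v\ge0$ we have $\ell_\theta(v)\ge|v|_L$, with equality only in direction $\theta$.

A *path* is a curve that is non-decreasing in $x$ and $y$, parametrised by $t$. For a bounded Borel weight $g\ge0$ let

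$$J_g(\gamma)=\int g(\gamma)|\gamma'|_L\,dt,\qquad L=J_1,\qquad D_g(z,z')=\sup_{\gamma\text{ from }z\text{ to }z'}J_g(\gamma).$$

The value function is $u=D_f(\mathbf 0,\cdot)$. Concavity of $|\cdot|_L$ and the Cauchy–Schwarz inequality give three standard facts.

* **(P1)** If $\gamma_n\to\gamma$ and $g_n\to g$ uniformly, with $g$ continuous, then $\limsup J_{g_n}(\gamma_n)\le J_g(\gamma)$.
* **(P2)** In $[0,2]^2$, the part of a path on which $x$ or $y$ lies in a set of measure $\eta$ has length at most $3\sqrt\eta$. Hence $D_g$ is $\frac12$-Hölder, with a constant depending only on $\sup g$.
* **(P3)** If $g$ depends only on $y$, then $D_g=(\Delta x\int g^2dy)^{1/2}$. The same holds with $x$ and $y$ exchanged.

### 2.2 The Schemes and the Backtracking

Let $A$ be $A_1$ or $A_\infty$, where $A_r=\{\alpha\ge0:|\alpha|_r=1\}$. With $e_3=e_1+e_2$, define the convex combination

$$G_\alpha W(z)=(1-\alpha_2)W(z-he_1)+(1-\alpha_1)W(z-he_2)+(\alpha_1+\alpha_2-1)W(z-he_3).$$

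The schemes of [14] set $u_h=0$ on the axes and, with $b_\alpha=hf_h(z)|\alpha|_L$,

$$u_h(z)=\max_{\alpha\in A_r}\big(b_\alpha+G_\alpha u_h(z)\big),\tag{$\mathrm U_r$}$$

$$u_h(z)=\max_{\alpha\in A_r}\Big(b_\alpha+\sqrt{b_\alpha^2+G_\alpha(u_h^2)(z)}\Big).\tag{$\mathrm V_r$}$$

The data $f_h$ are either the exact values of $f$, or the values obtained by replacing $c_i'$ with backward difference quotients [14, Appendix A]. All our results hold for both choices.

By [14, Theorems 3 and 4], $u_h\to u$ uniformly for exact continuous data. The updates are monotone and jointly homogeneous in $(f_h,u_h)$, so this extends to any data with $f_h\to f>0$ uniformly.

Put $(W_h,F_h)=(u_h,f_h)$ for $\mathrm U_r$, and $(W_h,F_h)=(u_h^2,2u_hf_h)$ for $\mathrm V_r$. Denote the limits by $(W,F)$. Both schemes then read, with unchanged maximisers,

$$W_h(z)=\max_{\alpha\in A}\big(G_\alpha W_h(z)+hF_h(z)|\alpha|_L\big).\tag{2}$$

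Let $\alpha^*(z)$ be the exact maximiser and $\theta_h(z)$ its direction. Put $p_i(z)=(W_h(z)-W_h(z-he_i))/h$. The expression in (2) is strictly concave on each edge of $A$. Differentiating along the edges shows that $\theta_h$ is finite and that

$$\begin{aligned}A_1:&\quad p_1=\tfrac12F_he^{-\theta_h},\qquad p_2=\tfrac12F_he^{\theta_h};\\ A_\infty:&\quad p_3=F_h\cosh\theta_h,\qquad p_1=\tfrac12F_he^{-\theta_h}\text{ if }\theta_h>0,\\&\quad \theta_h>0\text{ if }p_1<\min\{p_2,\tfrac12F_h\},\end{aligned}\tag{3}$$

with symmetric statements for $p_2$. There can be two maximisers only if $A=A_\infty$ and $p_1=p_2$. In that case we take $\theta_h\ge0$, as in [14]. For fixed $N$, the direction $\theta_h(z)$ is continuous in the curves wherever the sign of $(p_1-p_2)(z)$ is locally constant.

A *trajectory* is a path with direction $\theta_h(z)$ in the grid cell whose upper corner is $z$. Trajectories cross the grid lines transversally. Hence exactly one passes through each point, and it depends continuously on the directions in the closed cells that it meets.

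The *backtracked path* $\varphi_h$ is the trajectory through $\mathbf 1$, joined to $\mathbf 0$ along an axis. In [14], $J(\varphi_h)$ is approximated by a sum $J_h(\varphi_h)$ that freezes $f$ on each linear piece. Both quantities lie between $0$ and $L(\varphi_h)\max f$.

### 2.3 Characteristics

Let $f>0$ be smooth. Call a function $U$ *regular* near $z$ if it is semiconvex there and its derivative, wherever it exists, has the form $f\ell_\theta$. Let $\Theta(z)$ be the set of $\theta$ for which $f(z)\ell_\theta$ is a limit of derivatives at points tending to $z$. Write $\theta_-(z)$ and $\theta_+(z)$ for its minimum and maximum.

By [5, §3.3], $\Theta$ is compact-valued and upper semicontinuous, it is a singleton exactly at points of differentiability, and

$$U(z+v)=U(z)+f(z)\max_{\theta\in\Theta(z)}\ell_\theta(v)+o(|v|).\tag{4}$$

If $\Theta(z)$ has exactly two elements, we call $z$ a *shock point* of *strength* $(\theta_+-\theta_-)/2$.

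Suppose that a path $\sigma$ and $U\circ\sigma$ are both differentiable at $t$. Then (4) shows that $\ell_\theta(\sigma'(t))$ is constant on $\Theta(\sigma(t))$. This gives:

* **(P4)** For almost every $t$, either $U$ is differentiable at $\sigma(t)$, or $\sigma(t)$ is a shock point and $\sigma'(t)$ has direction $(\theta_-+\theta_+)/2$.

Following Dafermos [6], a *characteristic* is a path whose direction lies in $[\theta_-,\theta_+]$ almost everywhere. The next lemma collects classical facts.

**Lemma 1.** *Let $f>0$ be smooth. In the open quadrant the following hold.*

*(a) The function $u$ is regular, and $\Theta(z)$ is the set of terminal directions of optimal paths to $z$. The optimal path to $z$ is unique if and only if $u$ is differentiable at $z$. This is the case at interior points of optimal paths.*

*(b) Optimal paths are characteristics. Exactly one forward characteristic starts at each point.*

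*(c) A characteristic ending at $z$ lies between two optimal paths to $z$, which may coincide.*

*Proof.* (a) The formula

$$u(x,y)=\sqrt{xy}\,\max_\varphi\int_0^1 f(x\varphi_1,y\varphi_2)|\varphi'|_L\,dt$$

represents $u$ locally as a maximum of functions with uniformly bounded $C^2$ norms. Hence $u$ is semiconvex.

Optimal paths are maximising curves of the Lorentzian metric $f^2dx\,dy$. They are therefore smooth timelike geodesics up to parametrisation [10, Ch. 2], and are determined by their terminal point and direction. At a point of differentiability, dynamic programming gives $Du(v)\ge f|v|_L$ for all $v\ge0$, with equality in the terminal direction $\theta$. Thus $Du=f\ell_\theta$.

Limits of optimal paths are optimal, and geodesics depend continuously on their terminal data. So every element of $\Theta(z)$ is a terminal direction. The converse follows from (4). Two optimal paths to an interior point of an optimal path would produce an optimal path with a corner.

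(b) The first claim follows from (a). Existence is standard for upper semicontinuous differential inclusions with compact convex values [7]. Since $u_s=-f\sinh\theta$, semiconvexity gives locally

$$\theta_+(t,s')\le\theta_-(t,s)+C(s'-s)\qquad(s<s').$$

Gronwall's inequality gives forward uniqueness.

(c) By (b), optimal paths to points just left and right of $z$ cannot meet the characteristic. Let these points tend to $z$. ∎

## 3 Backtracking for Smooth Curves

Equation (2) defines a Markov chain $Z_k$ on the grid, as in [9]. It steps from $Z_k$ with the weights of $G_{\alpha_k}$, where $\alpha_k=\alpha^*(Z_k)$. Its mean step is $-h\alpha_k$. On the axes it stops, and there we put $\alpha_k=0$. Equation (2) and the orthogonality of martingale increments give

$$W_h(Z_0)-\mathbb EW_h(Z_n)=h\sum_{k<n}\mathbb E\,F_h(Z_k)|\alpha_k|_L,\qquad \mathbb E\Big|Z_0-Z_n-h\sum_{k<n}\alpha_k\Big|\le Ch\sqrt n.\tag{5}$$

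**Assumption 1.** The weight $f>0$ is smooth, $f_h\to f$ uniformly, and the values of $f_h$ at neighbouring nodes differ by $O(h)$.

**Lemma 2.** *Let Assumption 1 hold, and let nodes $z_h$ tend to $z\in(0,1]^2$. If $\Theta(z)=\{\theta\}$, then $\theta_h(z_h)\to\theta$. If $0\notin[\theta_-(z),\theta_+(z)]$, then $p_1(z_h)\ne p_2(z_h)$ for small $h$.*

*Proof.* *Lipschitz bound.* Choose $\Lambda$ with $f_h\le(1+\Lambda h)f_h(\cdot-he_1)$, and put

$$E=u_h-(1+\Lambda h)u_h(\cdot-he_1).$$

Adding $c\ge0$ to the three input values raises either update by at most $c$. Together with monotonicity and homogeneity, this shows that at an interior node with $x\ge2h$, the value of $E$ is at most the maximum of $0$ and its values at the three predecessors.

Suppose $E(x,y)>0$. Since $E$ vanishes on $y=0$, there is a monotone lattice path from the column $x=h$ to $(x,y)$ on which $E\ge E(x,y)$. The function $u_h$ is non-decreasing in each variable. Taking one node in each column therefore gives $u_h(x,y)\ge(x/h)E(x,y)$. The same argument applies in $y$. So, near $z$, the $p_i$ are bounded and neighbouring values of $F_h$ differ by $O(h)$.

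*Concentration of the controls.* Start the chain at $z_h$ and let $n=\lfloor r/h\rfloor$. In the error terms, first $h\to0$ and then $r\to0$. The function $m(v)=\min_{\theta\in\Theta(z)}\ell_\theta(v)$ is Lipschitz and superadditive. By (4) and (5),

$$\begin{aligned}F(z)\,h\sum_{k<n}\mathbb E\,m(\alpha_k)&\le F(z)\,\mathbb E\,m(z_h-Z_n)+o(r)\\&=W_h(z_h)-\mathbb EW_h(Z_n)+o(r)=F(z)\,h\sum_{k<n}\mathbb E|\alpha_k|_L+o(r).\end{aligned}$$

On $A$, the continuous function $m-|\cdot|_L$ is non-negative and vanishes only in the directions $\Theta(z)$. Hence, for $k$ uniform in $\{0,\dots,n-1\}$, the distance from $\theta_h(Z_k)$ to $\Theta(z)$ tends to zero in probability.

*Pointwise bounds.* At a node $z'$ near $z$, use $\alpha^*(z')$ as a competitor in (2) at $z'-he_i$. This gives $p_i(z')\le G_{\alpha^*(z')}p_i(z')+Ch$, and hence

$$p_i(z_h)\le\frac1n\sum_{k<n}\mathbb E\,p_i(Z_k)+Cr.$$

For $A_1$, (3) now yields

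$$\limsup p_1(z_h)\le\tfrac12F(z)e^{-\theta_-},\qquad\limsup p_2(z_h)\le\tfrac12F(z)e^{\theta_+}.$$

So all limit points of $\theta_h(z_h)$ lie in $[\theta_-,\theta_+]$, and both claims follow.

For $A_\infty$, the bound on $p_3$ gives $\limsup|\theta_h(z_h)|\le\max|\theta_\pm|$. This settles the case $\Theta(z)=\{0\}$. By symmetry, it remains to treat $\theta_->0$. Then the above bound on $p_1$ holds along every sequence of nodes tending to $z$. Since $p_2(z_h)=p_3(z_h)-p_1(z_h-he_2)$ and $p_3\ge F_h$, we get $p_1<F_h/2<p_2$ at $z_h$ for small $h$. By (3), $\theta_h(z_h)>0$ and $\liminf\theta_h(z_h)\ge\theta_-$. ∎

**Lemma 3.** *Under Assumption 1, a uniform limit $\sigma$ of trajectories is a characteristic in $(0,1]^2$.*

*Proof.* At times when $u$ is differentiable at $\sigma(t)$, Lemma 2 gives the direction of $\sigma$. At almost all other times, (P4) does. ∎

**Theorem 4.** *Let a smooth pair in $\mathcal P$ have a unique optimal path $\varphi$. Then, for each of the four schemes, $\varphi_h\to\varphi$ uniformly and $\varphi_h'\to\varphi'$ almost everywhere. Consequently $J(\varphi_h)$ and $J_h(\varphi_h)$ tend to $u(\mathbf 1)$, and the registered transforms $(q_i\circ\varphi_{h,i})\sqrt{\varphi_{h,i}'}$ converge in $L^2$.*

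*Proof.* By Lemmas 3 and 1(c), a limit of $\varphi_h$ agrees with $\varphi$ while it is in the open quadrant. Since $\varphi$ meets the axes only at $\mathbf 0$, the limit is $\varphi$. By Lemma 1(a), $u$ is differentiable at $\varphi(t)$ for all $t>0$. Lemma 2 then gives convergence of the derivatives, and dominated convergence gives the rest. ∎

**Example 5.** For $\mathrm U_1$ and $\mathrm V_1$, uniqueness cannot be dropped even for analytic curves. Take unit speed planar curves with tangent angles $\pm\vartheta$, where $\vartheta(x)=b\tanh(M\sin2\pi kx)$ and $0<b<\pi/4$. The data are symmetric in $x$ and $y$, so $p_1=p_2$ on the diagonal and $\varphi_h$ is the diagonal for every $N$. Its value $\int\cos2\vartheta$ tends to $0$ as $b\to\pi/4$ and $M\to\infty$. A shift by half a period, however, has value $1-1/(2k)$.

## 4 Amplification of Shocks

Fix a smooth weight $f^0>0$ with value function $u^0$. Let $\Omega$ be a bounded open set, away from the axes, on which $f^0$ is locally constant, and let $a>0$.

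A *ridge set* $H\subset\Omega$ is a finite union of disjoint closed segments of positive slope, called *ridges*. We put $f_H=f^0\cosh a$ on $H$ and $f_H=f^0$ elsewhere.

A *configuration* $(U,H,\sigma)$ consists of a function $U\ge u^0$, a ridge set and a path. We require $U$ to be locally Lipschitz in the open quadrant, regular off $H$, and equal to $u^0$ outside a compact subset of $\Omega$. We also require:

* **(C1)** Along every path $\gamma$, the increase of $U$ is at least $J_{f_H}(\gamma)$.
* **(C2)** Each point with $U>u^0$ is the end of a non-trivial segment in $\Omega$ for which (C1) is an equality.
* **(C3)** The path $\sigma$ is a characteristic of $U$, and every characteristic starting on $\sigma$ follows it.

In (C3), the condition defining a characteristic is imposed only at times when the path is off $H$. By Lemma 1, $(u^0,\emptyset,\sigma)$ is a configuration for every characteristic $\sigma$ of $u^0$.

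**Lemma 6.** *For $0<w_0<\bar w$ there are $a_0,C>0$ with the following property. Let $a<a_0$ and $\eta>0$. Let $(U,H,\sigma)$ be a configuration, and let $\sigma(t_1)\in\Omega\setminus H$ be an interior point of $\sigma$ that is a shock point of strength $w\in[w_0,\bar w]$. Define $w'>w$ by*

$$\cosh w'=\cosh w\cosh a.$$

*For all small $r>0$ there is a configuration $(\tilde U,\tilde H,\tilde\sigma)$ that differs from the given one only in the open rectangle with corners $\sigma(t_1)$ and $\sigma(t_1+r)$, such that:*

*(a) for a fraction at least $1-\eta$ of the times in $[t_1,t_1+r]$, the path $\tilde\sigma$ is at a shock point of strength $w'$ in $\Omega\setminus\tilde H$;*

*(b) every line $y=\mathrm{const}$ meets at most $C/a$ new ridges.*

*Proof.* Constants in $O(\cdot)$ depend only on $w_0$ and $\bar w$.

*Normalisation.* The maps $(x,y)\mapsto(e^{-\theta}x,e^\theta y)$ preserve lengths and horizontal lines, and shift directions by $-\theta$. We may thus assume that $\sigma(t_1)=0$, $U(0)=0$, $\Theta(0)=\{\pm w\}$, and $f^0=1$ near $0$.

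In a small ball, every derivative of $U$ is close to $\ell_w$ or to $\ell_{-w}$. Let $U^+$ and $U^-$ be the suprema of the supporting paraboloids of $U$ at points of the first and second kind. Then $U=\max\{U^+,U^-\}$ on the ball and $U^\pm(0)=0$. The Lipschitz constants of $U^\pm-\ell_{\pm w}$ tend to zero with the radius.

*Trapping.* Suppose only that these Lipschitz constants are $O(a)$. Then $E=U^+-U^-$ differs from $-2s\sinh w$ by an $O(a)$-Lipschitz function. So $\{E=0\}$ is a path with $ds/dt=O(a)$.

In $\{E>0\}$, characteristics have direction $w+O(a)$, and $E$ decreases along them. In $\{E<0\}$, it increases along them. Thus $\{E=0\}$ is a characteristic that no characteristic can leave. In particular, it contains $\sigma$ just after $t_1$.

Dilate so that $\sigma(t_1+r)$ has $t$-coordinate $M\cosh a$, where $M$ is a large integer. As $r\to0$, the rectangle tends to $[0,M\cosh a]^2$, and $U^\pm\to\ell_{\pm w}$ in the Lipschitz norm. The limit of $U$ is

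$$U_0=t\cosh w+|s|\sinh w.$$

*The model.* In the coordinates $(t,s)$, let

$$P_k=\big(k\cosh a,\ \tfrac12(-1)^{k+1}\sinh a\big),\qquad k\in\mathbb Z.$$

The edges of the zigzag through these points have length $1$ and directions $\pm a$. Moreover $U_0(P_{k+1})-U_0(P_k)=\cosh w'$. Let $\Phi$ interpolate the values $U_0(P_k)$ linearly along the edges. Then $U_0<\Phi$ on the open edges. Define concave *tents*, each with two affine faces, by

$$T_k(z)=U_0(P_k)+\min\{\ell_{\pm w'+a}(z-P_k),\ \ell_{\pm w'-a}(z-P_k)\},$$

with the sign $+$ for odd $k$ and $-$ for even $k$. We record three properties for odd $k$. Even $k$ is symmetric. Note that $w'-w=O(a^2)$.

1. *The set $\{T_k\ge U_0\}$ is compact.* We have $-w<w'-a<w<w'+a$. So the chords $[\ell_{-w},\ell_w]$ and $[\ell_{w'-a},\ell_{w'+a}]$ of the hyperbola $\{\ell_\theta\}$ cross transversally at an interior point. Hence $\min\ell_{w'\pm a}(v)<\max\ell_{\pm w}(v)$ for all $v\ne0$.

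2. *On the zigzag, $T_k=\Phi$ on the two edges at $P_k$, and $T_k<\Phi$ elsewhere.* Along edges of direction $a$ and $-a$, the face $\ell_{w'+a}$ grows at the rates $\cosh w'$ and $\cosh(w'+2a)$. The face $\ell_{w'-a}$ grows at the rates $\cosh(w'-2a)$ and $\cosh w'$. The first face is active before $P_k$, and the second after it.

3. *On its crest, $T_k$ exceeds all other odd tents.* The crest, where the faces meet, is the line through $P_k$ with direction $w'$. All faces of odd tents grow along it at the rate $\cosh a$, and the claim holds at $P_k$ by property 2.

*The new configuration.* By property 1, there is $M_0$, independent of $M$, such that $\{T_k\ge U_0\}\subset(0,M\cosh a)^2$ for $M_0\le k\le M-M_0$. Inside the rectangle, let $\tilde U$ be the maximum of $U$ and these tents. For small $r$, all the tents are below $U$ near the boundary of the rectangle. We put $\tilde U=U$ outside.

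Let $\tilde U^+$ be the maximum of $U^+$ and the odd tents, and $\tilde U^-$ that of $U^-$ and the even tents. In the rectangle, define $\tilde\sigma$ by $\tilde U^+=\tilde U^-$. The new ridge $H_k$ is the part of the $k$-th crest in the rectangle on which $T_k=\tilde U$. Then $\tilde U$ is regular off $\tilde H$.

Along an odd crest, $T_k-U^+$ is strictly increasing and $T_k-\tilde U^-$ is strictly decreasing. By property 3, $H_k$ is therefore a segment, and $\tilde U=U$ at its initial point. As $r\to0$, its end tends to $P_k$, and its length tends to

$$\frac{\sinh a\,\sinh w}{\cosh a-\cosh(w'-w)}=O(1/a).$$

Ridges of equal parity lie on distinct parallel lines. Ridges of opposite parity lie on opposite sides of $\tilde\sigma$ and touch it only at their distinct ends. So the ridges are disjoint. Their directions are $\pm w'$, and the $y$-coordinate of $P_k$ is $k\cosh a+O(a)$. This gives (b).

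Along any path, the derivative of $\tilde U$ agrees almost everywhere with that of $U$ or of a face. Along a new ridge, $\tilde U$ grows at the rate $\cosh a$. This gives (C1).

For (C2), the old segment still serves wherever $\tilde U=U$. Where $\tilde U=T_k>U$, go backwards in the direction of the active face or, on the crest, along $H_k$. In each case the increase of $\tilde U$ is at most $J_{f_{\tilde H}}$, and (C1) gives equality.

The trapping argument applies to $\tilde U^\pm$, because a path has direction $\pm w'$ at almost all times that it spends on a new ridge. This gives (C3).

Finally, take a compact piece of an open edge $P_kP_{k+1}$ with $M_0\le k<M-M_0$. For small $r$, property 2 shows that near this piece $\tilde U$ is the maximum of two faces that agree on the edge. Their directions differ by $2w'$. Choosing $M$ large, and then $r$ small, gives (a). ∎

A prescribed amplification takes $O(a^{-2})$ rounds of this construction. A horizontal line then meets $O(a^{-3})$ ridges. The next section shows that curves can produce a small multiple of $a^{-4}$.

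## 5 Ridges from Product Weights

**Lemma 7.** *There is an absolute constant $c>0$ with the following property. Let $H$ be a ridge set in the interior of a rectangle $I\times I'$, with each horizontal line meeting at most $K\ge1$ ridges. Let $0<\delta\le\frac12$ and $Ka^4\le c\delta^2$. Put $g=\cosh a$ on $H$ and $g=1$ elsewhere.*

*Then there are step functions $X_n:I\to\{\pm1\}$ and $Y_n:I'\to[-\delta,\delta]$ such that $g_n(x,y)=\sqrt{1+X_n(x)Y_n(y)}$ satisfies:*

*(a) $\limsup J_{g_n}(\gamma_n)\le J_g(\gamma)$ whenever $\gamma_n\to\gamma$ uniformly;*

*(b) $\liminf D_{g_n}(z,z')\ge J_g([z,z'])$ for every monotone segment $[z,z']$.*

*Proof.* *One frequency.* Let $|b|\le\frac14$ and $1\le\omega^2\le1+2\sinh^2a$. Choose $\beta=O(a^2)$, $\beta\ge0$, such that

$$S_++S_-=2\omega,\qquad S_\pm=\sqrt{(1\pm b)^2+\beta}.$$

Let $X$ have period $\lambda$ and equal $\pm1$ on the two halves of a period. Let $Y$ have period $\lambda'$ and equal $b\pm\beta/(1\pm b)$ on consecutive fractions $(1\pm b)/2$ of a period. Then $Y$ has mean $b$. If $i,j\in\{\pm1\}$ denote the phases of $x$ and $y$, then

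$$1+XY=1+ib+\frac{ij\beta}{1+jb}\le S_i\cdot\frac{S_j}{1+jb}.$$

For $i=j$ this is an equality. For $i\ne j$, the number $1+ib$ lies between the two sides.

The first factor on the right depends only on $x$, the second only on $y$, and each has mean $\omega$. By Cauchy–Schwarz, as $\lambda,\lambda'\to0$ with fixed ratio,

$$D_{\sqrt{1+XY}}\le\omega\sqrt{\Delta x\,\Delta y}+o(1)\tag{6}$$

uniformly in the endpoints. The path along the diagonals of the cells with $i=j$ gains $\omega\sqrt{\lambda\lambda'}$ per period. So (6) is an equality when $\Delta x/\Delta y=\lambda/\lambda'$. If instead $Y\equiv b$, then (P3) gives $D=\sqrt{\Delta x\,\Delta y}+o(1)$ in every direction.

*The construction.* Partition $I$ into intervals $I_1,\dots,I_M$ of length at most $1/n$, cutting at the abscissae of all ridge ends. Each piece of a ridge over $I_m$ is the diagonal of a *marked rectangle* $I_m\times B$. For large $n$, the marked rectangles over a given $I_m$ are disjoint.

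We choose periods $\lambda_1\gg\dots\gg\lambda_M$ successively, and let $X_n$ be the square wave of period $\lambda_m$ on $I_m$. At the same time we construct step functions $Y^0=0,Y^1,\dots,Y^M=Y_n$.

At step $m$, consider each marked rectangle $I_m\times B$. Call an interval of constancy of $Y^{m-1}$ in $B$ *live* if $|Y^{m-1}|\le\delta/2$ on it. We check below that the live fraction $\nu$ of $B$ is at least $\frac12$. Put

$$\omega_m^2(y)=1+\nu^{-1}\sinh^2a$$

on live intervals, and $\omega_m=1$ at all other $y\in I'$. Then

$$\int_B\omega_m^2\,dy=|B|\cosh^2a.\tag{7}$$

On each live interval, replace the constant $b=Y^{m-1}$ by the periodic function above, with $\omega=\omega_m$ and

$$\frac{\lambda_m}{\lambda'}=\frac{|I_m|\,\omega_m^2}{|B|\cosh^2a}.\tag{8}$$

This defines $Y^m$.

Each change has size $O(a^2)$, so $|Y^m|\le\delta$ if $c$ is small. Apart from finitely many points, each $y$ is changed at most $K$ times. The primitive of $Y^m-Y^{m-1}$ tends uniformly to zero with $\lambda_m$. Hence the increments are as nearly orthogonal as we wish on each of the finitely many intervals $B$. The mean of $(Y^m)^2$ over every $B$ can thus be kept below $CKa^4\le\delta^2/8$. Chebyshev's inequality gives $\nu\ge\frac12$ at the next step.

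*Values in one column.* First use the weight $\sqrt{1+X_nY^m}$ in $I_m\times I'$. The intervals of constancy of $Y^{m-1}$ are fixed before $\lambda_m$. Apply the one-frequency estimates on each of them and sum by Cauchy–Schwarz. For small $\lambda_m$, the following hold up to an error $1/(nM)$:

* $D\le(\Delta x\int\omega_m^2dy)^{1/2}$ for all endpoints.
* $D=\sqrt{\Delta x\,\Delta y}$ if the $y$-range avoids the marked rectangles of this column.
* $D=\cosh a\sqrt{|I_m||B|}$ between the corners of a marked rectangle.

For the last statement, follow the polygon whose $dx/dy$ is the right side of (8), and use (7).

These statements also hold for $g_n$, with error $2/(nM)$, if the later periods are small enough. Indeed, $I_m$ consists of finitely many intervals on which $X_n$ is constant. On each, (P3) expresses $D$ through the primitive of $1\pm Y$. The later steps change this primitive arbitrarily little.

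*Conclusion.* Sum over the columns, using Cauchy–Schwarz and (7). If the rectangle spanned by $z\le z'$ misses $H$, then $D_{g_n}(z,z')\to|z'-z|_L$. If it meets only one ridge, then

$$\limsup D_{g_n}(z,z')\le\cosh a\,|z'-z|_L,$$

because at most two of the intervals $B$ of that ridge are cut by the $y$-range. If $z,z'$ lie on that ridge, $D_{g_n}(z,z')$ converges to this bound.

Statement (b) follows by subdividing the segment. For (a), apply these bounds and (P2) to the increments of $\gamma$ over a fine partition. As the mesh tends to zero, the resulting sums tend to $J_g(\gamma)$ by dominated convergence, since $H$ is closed. ∎

## 6 Backtracking for Generic Curves

**Theorem 8.** *Let $d\ge2$, and let $\mathcal S\subset\mathbb N$ be any infinite set of grid sizes. There is a residual subset of $\mathcal P$ on which the optimal path is unique and, for each of $\mathrm U_1,\mathrm U_\infty,\mathrm V_1,\mathrm V_\infty$,*

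$$\liminf_{N\in\mathcal S,\ N\to\infty}L(\varphi_h)=0.$$

*Along a subsequence, $\arccos J(\varphi_h)$ and $\arccos J_h(\varphi_h)$ therefore tend to $\pi/2$, which is strictly larger than the shape distance.*

We first construct smooth pairs with a short characteristic, and then make the backtracking follow it.

### 6.1 Short Characteristics

**Lemma 9.** *For every $\varepsilon>0$, every non-empty open subset of $\mathcal P$ contains a smooth pair with $0\notin[\theta_-(\mathbf 1),\theta_+(\mathbf 1)]$ and with a characteristic $\sigma$ on some interval $[t_0,1]$ such that $\sigma(1)=\mathbf 1$ and $t_0+L(\sigma)<\varepsilon$.*

*Proof.* It suffices to obtain an absolute multiple of $\varepsilon$.

*Step 1: the base pair.* Choose a smooth pair $q$ in the open set such that each $q_i$ is constant near $0$, near $1$, and on each of finitely many intervals covering all but measure $\varepsilon^2$ of $[0,1]$. Call a rectangle *flat* if both $q_1$ and $q_2$ are constant on its sides.

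The value function is differentiable almost everywhere. Replacing $q$ by $(q_1(x_*\cdot),q_2(y_*\cdot))$ with $(x_*,y_*)$ near $\mathbf 1$, we may assume that it is differentiable at $\mathbf 1$. The optimal path $\gamma$ is then unique. We may also assume that its terminal direction is non-zero. Otherwise, reparametrise $c_2$ by a smoothed piecewise linear map that is $C^1$-close to the identity and has slope different from $1$ at $1$.

Choose $z_0=\gamma(t_0)$ with $0<t_0<\varepsilon$ such that the rectangle from $\mathbf 0$ to $3z_0$ is flat. By (P2), there is a finite union $\mathcal T\subset(3t_0,1)$ of disjoint compact intervals $\mathcal T_k$ such that:

* each $\gamma(\mathcal T_k)$ lies in an open flat rectangle beyond $3z_0$;
* $\gamma$ has length less than $7\varepsilon$ outside $\mathcal T$.

Both coordinates of $\gamma$ are strictly increasing. Slightly enlarge the $y$-range of $\gamma(\mathcal T_k)$ to a compact interval $I_k'$. Then slightly enlarge the $x$-range of $\gamma\cap\{y\in I_k'\}$ to $I_k$. We keep the $I_k$ disjoint, the $I_k'$ disjoint, and the boxes $I_k\times I_k'$ inside their flat rectangles and inside $(0,1)^2$. In a thin neighbourhood $\mathcal N$ of $\gamma$,

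$$y\in I_k'\ \Longrightarrow\ x\in I_k\ \Longrightarrow\ (x,y)\text{ lies in the $k$-th flat rectangle}.\tag{9}$$

We need two stability properties.

* **(S1)** There are a compact neighbourhood $\mathcal N'\subset\mathcal N$ of $\gamma$ and $\delta_0>0$ such that, for every weight within $\delta_0$ of $f$, all $\delta_0$-optimal paths to points of $\mathcal N'$ stay in $\mathcal N$.
* **(S2)** If smooth weights tend uniformly to $f$, their characteristics from $z_0$ tend uniformly to $\gamma$ on $[t_0,1]$.

Property (S1) follows from (P1) by compactness, since $\gamma$ is the only optimal path to each of its points. For (S2), consider the optimal paths for $f$ to $(1\pm\eta,1\mp\eta)$. For small $\eta$ they are close to $\gamma$, and by Lemma 1(b) they pass strictly on opposite sides of $z_0$. By (P1), the same holds for nearby weights. The characteristic from $z_0$ cannot cross these paths.

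It now suffices to find smooth pairs arbitrarily close to $q$, and equal to $q$ near $1$, whose characteristic $\sigma$ from $z_0$ has length at most $4\varepsilon$ over $\mathcal T$. Indeed, its remaining length is then below $8\varepsilon$, by (S2) and (P1). The optimal paths to $\sigma(1)$ are close to $\gamma$ and straight near the end, so their terminal directions are close to that of $\gamma$. A final rescaling with $(x_*,y_*)=\sigma(1)$ gives the lemma. It is a small perturbation because $q$ is uniformly continuous.

In a flat rectangle, let $R$ be the quarter turn in a plane containing $q_1$ and $q_2$. For scalars $\xi_1,\xi_2,\xi_3$ we have

$$\langle q_1+\xi_1Rq_2,\ \xi_2q_2+\xi_3Rq_1\rangle=f\,(\xi_2+\xi_1\xi_3).\tag{10}$$

*Step 2: a weak shock.* Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Write $z_0=(x_0,y_0)$. Fix a small $\kappa>0$, and perturb $q$ as in (10) with

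$$\xi_1=\kappa\zeta\Big(\frac{x-x_0}{r}\Big),\qquad\xi_2=1,\qquad\xi_3=-\kappa\zeta\Big(\frac{y-y_0}{r}\Big).$$

Let $f^0$ be the new weight, $u^0$ its value function, and $\sigma^0$ its characteristic from $z_0$. Put $z_1=\sigma^0(2t_0)$. By (S2), $z_1$ is close to $2z_0$, uniformly in $r$.

Let $\theta$ be the direction of $z_1$. On the square of side $2r$ about $z_0$ we have $f^0|v|_L\le(1-\kappa^2)f\ell_\theta(v)$. Elsewhere in the first flat rectangle we have $f^0|v|_L\le f\ell_\theta(v)$. So every path to $z_1$ through $z_0$ has value at most $f|z_1|_L-c'\kappa^2r$, with $c'>0$.

On the other hand, the obstacle can be avoided at a cost $O(r^2)$. If the straight segment to $z_1$ meets it, use two segments joined at the point $5r$ to the right of $z_0$. For small $r$, therefore, no optimal path to $z_1$ passes through $z_0$. By Lemma 1(a,c), $u^0$ is not differentiable at $\sigma^0(t)$ for any $t\ge2t_0$.

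By (P4), there are $0<w_0<w_1$ such that $\sigma^0(t)$ is a shock point of strength in $[w_0,w_1]$ for all $t\in\mathcal T$ outside a set of measure $\varepsilon$.

*Step 3: amplification.* Let $\Omega$ be the interior of $\mathcal N'\cap\bigcup_k(I_k\times I_k')$. It contains $\sigma^0(\mathcal T)$ when $\kappa$ is small. Define

$$\Lambda=\frac{\max f^0}{\varepsilon\min f^0},\qquad\cosh\bar w=2\Lambda\cosh w_1.$$

For small $a$, let $j_*=O(a^{-2})$ be the least integer with $\cosh^{j_*}a\ge\Lambda$.

Starting from $(u^0,\emptyset,\sigma^0)$, perform $j_*$ rounds. In each round, the intervals $[t_1,t_1+r]\subset\mathcal T$ allowed by Lemma 6 form a Vitali cover of almost all the current shock times. Apply the lemma on finitely many disjoint such intervals. The times in Lemma 6(a) are the shock times for the next round. We can arrange that each round loses measure at most $\varepsilon/j_*$. All strengths stay in $[w_0,\bar w]$.

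Let $(U,H,\sigma^*)$ be the result. Outside a subset of $\mathcal T$ of measure $2\varepsilon$, (P4) shows that $U$ grows along $\sigma^*$ at a rate of at least $\Lambda\min f^0$ per unit length. Its total growth is at most $u^0(\sigma^0(1))\le\max f^0$. Hence

$$L(\sigma^*|_{\mathcal T})\le3\varepsilon.\tag{11}$$

The open rectangles of one round have disjoint $y$-ranges. So a horizontal line meets at most $K=O(a^{-3})$ ridges. Given any small $\delta>0$, we choose $a$ so small that $Ka^4\le c\delta^2$.

*Step 4: the curves.* Apply Lemma 7 in each box, and write $Y_n=\sin2\chi_n$ with $|\chi_n|\le\delta$. Perturb the pair from Step 2 on $I_k$ and $I_k'$ as in (10), with

$$\xi_1=\sqrt\delta\,X_n(x),\qquad\xi_2=\cos\chi_n(y),\qquad\xi_3=\delta^{-1/2}\sin\chi_n(y).$$

This perturbation has size $O(\sqrt\delta)$.

Define $\bar f_n=f^0\sqrt{1+X_nY_n}$ in the boxes and $\bar f_n=f^0$ elsewhere. By (9), (10) and the identity $(\cos\chi\pm\sin\chi)^2=1\pm\sin2\chi$, the weight of the perturbed pair equals $\bar f_n$ in $\mathcal N$.

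Now smooth $X_n$ and $\chi_n$, extended by zero, on sets of measure $1/n$. Keep their bounds and their supports in $I_k$ and $I_k'$. This gives smooth pairs with weights $f_n$ and value functions $u_n$. By (P2), $J_{f_n}-J_{\bar f_n}\to0$ uniformly over paths in $\mathcal N$.

We claim that $D_{\bar f_n}(\mathbf 0,\cdot)\to U$ uniformly. By (P2), it suffices to identify a subsequential limit $\hat u$. Lemma 7(a), with (P1) outside the boxes, and (C1) give $\hat u\le U$. Optimal paths for $f^0$ are straight in each box, so Lemma 7(b) gives $\hat u\ge u^0$.

Suppose that $U-\hat u$ has a positive maximum, and take a maximiser $z$ with least $t$. Then $U(z)>u^0(z)$. The segment $[z',z]$ from (C2) satisfies

$$U(z)-U(z')=J_{f_H}([z',z])\le\hat u(z)-\hat u(z'),$$

by Lemma 7(b). So $z'$ is an earlier maximiser, a contradiction. This proves the claim. By (S1), it follows that $u_n\to U$ uniformly on $\mathcal N'$.

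*Step 5: the characteristics.* Let $\sigma_n$ be the characteristic of $u_n$ from $z_0$. For small $\kappa$ and $\delta$, (S2) keeps these paths in a compact subset of the interior of $\mathcal N'$. Let $\sigma$ be a subsequential limit, and let $z=\sigma(t)\notin H$ with $t>t_0$.

By Lemma 1(c), $\sigma_n|_{[t_0,t]}$ lies between two optimal paths to $\sigma_n(t)$. Let $\gamma^\pm$ be subsequential limits of these paths. For $t'<t$ near $t$, put $v=z-\gamma^\pm(t')$. Step 4, Lemma 7(a) and (P1) give

$$U(z)-U(z-v)\le J_{f^0}(\gamma^\pm|_{[t',t]})\le f^0(z)|v|_L+o(t-t').$$

By (4), every limit of $v/(t-t')$ has its direction in $\Theta(z)$. Since $\sigma$ lies between $\gamma^-$ and $\gamma^+$, its direction at $t$, if it exists, lies in $[\theta_-(z),\theta_+(z)]$.

Thus $\sigma$ is a characteristic of $U$, and (C3) gives $\sigma=\sigma^*$. By (11) and (P1), $L(\sigma_n|_{\mathcal T})\le4\varepsilon$ for large $n$. This is what Step 1 required. ∎

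### 6.2 Aiming the Backtracking

**Lemma 10.** *Fix a scheme, $\varepsilon>0$ and a non-empty open set $\mathcal O\subset\mathcal P$. For every sufficiently large $N$, we have $L(\varphi_h)<\varepsilon$ on a non-empty open subset of $\mathcal O$.*

*Proof.* Take $q\in\mathcal O$ and $\sigma$ from Lemma 9, and put $z_0=\sigma(t_0)$. Choose a closed square $B$ about $\mathbf 1$ on which $0\notin[\theta_-,\theta_+]$. Choose $\eta>0$ such that $\sigma$ enters the interior of $B$ at a height below $1-2\eta$.

Let $\rho$ be smooth, with $\rho=0$ on $[0,1-\eta]$ and $\rho(1)=1$. Let $q^\mu$ be the pair obtained by replacing $c_2(y)$ with $c_2(y+\mu\rho(y))$. Its characteristic $\sigma^\mu$ from $z_0$ is $\sigma$, extended forwards, in the new coordinate. For small $\mu>0$ it leaves the unit square through the side $x=1$, and for small $\mu<0$ through the side $y=1$. In both cases it misses the corner.

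Fix a small $\mu_0>0$ such that, for $|\mu|\le\mu_0$, we have $q^\mu\in\mathcal O$, the properties of $B$ and $\eta$ persist, and $t_0+L(\sigma^\mu)<\varepsilon$ up to the exit.

For fixed $N$, each $(p_1-p_2)(z)$ is a continuous function of the pair, so the boundary of its zero set is nowhere dense. We can therefore choose $q^N$ within $h$ of $q$ at which all these signs are locally constant. Put

$$q^{N,\mu}=q^N+q^\mu-q.$$

Along any sequence $\mu_N\to\mu$, the data of $q^{N,\mu_N}$ satisfy Assumption 1 with the weight of $q^\mu$. By Lemmas 3 and 1(b), the forward trajectories from $z_0$ converge to $\sigma^\mu$. Lemma 2, (P1) and compactness now give the following for all large $N$ and all $|\mu|\le\mu_0$.

* Every cell met by the trajectory through $z_0$ has its node in $B$ or in $\{y\le1-\eta\}$.
* We have $p_1\ne p_2$ at all nodes in $B$.
* The whole trajectory, including the part before $z_0$, has length less than $\varepsilon$.

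At nodes with $y\le1-\eta$, adding $q^\mu-q$ does not affect the scheme. So the signs there are locally constant at $q^{N,\mu}$ as well. The direction in every cell met by the trajectory is therefore continuous at $q^{N,\mu}$.

In particular, the exit point depends continuously on $\mu$. For large $N$ it lies on different sides for $\mu=\pm\mu_0$, so it equals $\mathbf 1$ for some $\mu$. For this pair, the trajectory through $z_0$ is the backtracked path. The backtracked path is continuous at this pair, and (P1) gives $L(\varphi_h)<\varepsilon$ on a neighbourhood. ∎

*Proof of Theorem 8.* By Lemma 10, the set

$$\bigcup_{N\in\mathcal S,\ N\ge k}\operatorname{int}\{(c_1,c_2)\in\mathcal P: L(\varphi_h)<1/k\}$$

is open and dense for each $k$, each scheme and each choice of data.

The pairs whose optimal paths form a set of uniform diameter less than $1/k$ make up an open set, by (P1). This set is dense, by Step 1 of Lemma 9.

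As an open subset of a Banach space, $\mathcal P$ is a Baire space. The intersection of all these sets is the required residual set. The shape distance is below $\pi/2$ because $f>0$. ∎

Smooth pairs with a unique optimum are dense in $\mathcal P$. So Lemma 10 also shows that the convergence in Theorem 4 is not uniform over such pairs in any non-empty $C^1$-open subset of $\mathcal P$.

## 7 Randomised Backtracking

The maximisers $\alpha^*$ do contain enough information to register every pair in $\mathcal P$. Run the chain of Section 3 from $\mathbf 1$. It reaches an axis within $2N$ steps. With $m=\lceil\sqrt N\rceil$, let $\psi_h$ be the monotone polygon through $Z_0,Z_m,Z_{2m},\dots$ and $\mathbf 0$. Like $\varphi_h$, it takes $O(N)$ operations to compute.

**Theorem 11.** *For every pair in $\mathcal P$ and each of the four schemes, $\mathbb EJ(\psi_h)\to u(\mathbf 1)$.*

*Proof.* Consider a block of $m$ steps, with displacement $v$, and put $\bar v=h\sum\alpha_k$ over the block. Superadditivity gives $h\sum|\alpha_k|_L\le|\bar v|_L$. By (5),

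$$\mathbb E\big||v|_L-|\bar v|_L\big|\le C\big(mh\,\mathbb E|v-\bar v|\big)^{1/2}\le Chm^{3/4}.$$

There are $O(N/m)$ blocks, so these errors sum to $O(m^{-1/4})$. The blocks have diameter $O(mh)$, and $F_h$ converges uniformly to the continuous function $F$. The first identity in (5) therefore gives

$$\mathbb EJ_F(\psi_h)\ge W(\mathbf 1)-o(1).$$

Since always $J(\psi_h)\le u(\mathbf 1)$, this is the claim for $\mathrm U_r$.

For $\mathrm V_r$, consider the measure $d\nu=d(u\circ\psi_h)-f|\psi_h'|_L\,dt$. It is non-negative by dynamic programming, and its mass is $u(\mathbf 1)-J(\psi_h)$. The last estimate says that $\mathbb E\int2u\,d\nu\to0$. For every $\eta>0$, the mass is at most $\eta+\eta^{-1}\int u\,d\nu$. Hence its expectation tends to zero. ∎

## 8 Conclusion

The convergence theorem for the value function in [14] does not extend to the backtracking step. Among pairs of $C^1$ curves with acute tangents, a generic pair has a unique optimal registration, yet the backtracked registrations are asymptotically worst possible along a subsequence of grids. In the same class, convergence holds for smooth pairs with a unique optimum. Sampling the Markov chain of the scheme gives asymptotically optimal registrations in expectation without either assumption.

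The grids in our construction are extremely fine, so the result does not conflict with the experiments in [14]. It does not concern the filtered or the fully discretised schemes. We leave three questions open:

* Does backtracking converge for pairs in $\mathcal P$ of class $C^{1,\beta}$, $\beta>0$, with a unique optimum?
* For such pairs of class $C^1$, can $\varphi_h$ also fail to converge uniformly? Our proof exhibits the failure in its derivative.
* Does the generic failure persist when $\langle q_1,q_2\rangle$ changes sign?
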